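\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}

\title{Safe and Optimal Autonomous Navigation by Continuous Feedback in Almost All Sphere Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a continuous time-invariant feedback can drive a point-mass vehicle along globally shortest collision-free paths among any number of known, disjoint balls in $\R^n$, $n\geq2$. The centers and the destination are arbitrary. For all admissible radii outside a closed set of measure zero, the feedback is safe and generates the shortest path from every initial position outside a closed set of dimension at most $n-1$. With exceptional sets of measure zero, the result extends to positively curved $C^3$ convex obstacles enlarged by safety margins. The feedback is H\"older continuous with exponent $1/2$, which is the best possible. In the plane the exception on the radii cannot be dropped: there is a world with two discs in which no continuous feedback with unique solutions is almost everywhere optimal. In every sphere world, however, a smooth feedback achieves almost global asymptotic stability with paths at most $1+\varepsilon$ times the shortest. The feedbacks use the full map and are not in closed form.
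\end{abstract}

\section{INTRODUCTION}
A robot that must reach a destination among obstacles can either track a planned path or follow a feedback law defined on the whole free space. Planning can deliver shortest paths, for instance through visibility graphs in the plane \cite{ChenWang}. Feedback designs, such as navigation functions \cite{KR}, separating hyperplanes \cite{Arslan} and vector fields blended over cell decompositions \cite{Amiri}, deliver safety and convergence, but in general not shortest paths. In a sphere world, a continuous feedback can achieve at most almost global asymptotic stability (AGAS) \cite{KR}.

Cheniouni, Tayebi and Berkane \cite{CTB} brought path length into continuous feedback design. Their controller generates shortest paths around one ball, and handles several balls by successive projections onto the enclosing cones. Their main theorem states AGAS and \emph{quasi-optimality}, meaning that each individual avoidance maneuver is shortest. It requires that no obstacle meet the central half-line of another \cite[Assumption 3]{CTB}, and the simulations there show that the whole path need not be shortest. The extended version \cite{CBT} establishes AGAS only in the plane, again under a condition on the obstacles. Hybrid feedback gives global convergence, with shortest paths for one ball \cite{Hyb1} and with locally optimal maneuvers for several \cite{Hyb2}. For more general dynamics, nearly time-optimal stabilization has been obtained by discontinuous \cite{AB} and hybrid \cite{PT} feedback.

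A natural route to exact optimality is to descend the geodesic distance and let the speed vanish on its singular set. Rifford and Tr\'elat \cite{RT} used a value function in this way to build repulsive stabilizing feedbacks on manifolds without obstacles. For continuity, the speed must vanish on the \emph{closure} of the singular set, so almost all shortest paths must avoid that closure. Obstacles make this delicate. The distance is only fractionally semiconcave at the boundary \cite{ABC}, and shortest paths can branch there \cite{ABB,ACS}. Moreover, for distance functions with data of low regularity, the closure of the singular set can have positive measure \cite{MM}. The works \cite{ABC,ACS} establish the existence and propagation of the singularities caused by obstacles, whereas feedback design needs an upper bound on them.

In this paper we prove such a bound and obtain the following results for known environments.
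\begin{itemize}
\item In every dimension $n\geq2$, for any number of disjoint balls with arbitrary centers, any destination and almost all admissible radii, a continuous feedback achieves safety and AGAS along \emph{globally shortest} paths. The same holds for positively curved $C^3$ convex obstacles and almost all safety margins (Theorem \ref{th:main}).
\item In \emph{every} sphere world, and in every compact connected smooth domain, a $C^\infty$ feedback achieves safety and AGAS with paths within any prescribed factor $1+\varepsilon$ of the shortest (Theorem \ref{th:smooth}).
\item The H\"older exponent $1/2$ of the first feedback cannot be improved, and some planar worlds with two discs admit no optimal continuous feedback with unique solutions (Theorem \ref{th:limits}).
\end{itemize}
Assumption 3 of \cite{CTB} is not used. To our knowledge, AGAS along shortest paths by continuous feedback was previously proved only for a single ball.

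Our method treats the radii as variables of the value function. Wherever this function has a second-order expansion, the shortest path turns out to be unique, free of grazing contacts and stable under perturbation. Two earlier ideas lie behind this. Generic perturbations make nonlinear programs nondegenerate \cite{SR}, and, without state constraints, a quadratic lower support of the value function rules out conjugate points \cite{CFS}. The second variation and critical cone that we use are of the type standard in state-constrained control \cite{BH}. The new point is that one scalar parameter per obstacle suffices, even though the constraint is active along whole arcs.

\section{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\B(x,\delta)$ for a closed ball, and $d(x,\mathcal S)$ for the distance from $x$ to a set $\mathcal S$, whose interior and boundary are $\mathring{\mathcal S}$ and $\partial\mathcal S$. For a unit vector $\nu$, let $\pi^\bot(\nu)$ be the orthogonal projection onto $\nu^\bot$. A \emph{null} set has Lebesgue measure zero. Paths belong to the Sobolev space $H^1$ of maps from $[0,1]$ to $\R^n$, and $H^1_0$ is the subspace of maps vanishing at both ends. A prime denotes the derivative in the path parameter $s$, and a dot the derivative in time. The $L^2$ and uniform norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

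We use three classical facts.
\begin{itemize}
\item[(F1)] A locally semiconcave function, that is, one which is locally the sum of a concave function and a quadratic, has a second-order Taylor expansion at almost every point (Alexandrov's theorem \cite{EG}).
\item[(F2)] Call a set \emph{definable} if it is described by a first-order formula over $\R$ involving polynomials and the restrictions of $\sin$ and $\cos$ to $[0,\pi]$. Such a set is a finite union of $C^1$ submanifolds, so it is null if and only if its interior is empty. Its closure is definable and has the same dimension \cite{DM}.
\item[(F3)] For a complete smooth Riemannian metric on $\R^n$, the cut locus of a point $x_d$ is a closed null set not containing $x_d$. From any point outside it, the minimizing geodesic to $x_d$ is unique, avoids the cut locus and depends smoothly on the point \cite[Ch. 10]{Lee}.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
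Let $n\geq2$ and $m\geq1$. Fix a workspace $\mathcal W:=\B(0,r_0)$, a destination $x_d\in\mathring{\mathcal W}$, and sets $K_i$, $i\in\mathbb I:=\{1,\dots,m\}$. Each $K_i$ is either a point $c_i$ or a compact convex body whose boundary is $C^3$ with positive principal curvatures. For $r=(r_1,\dots,r_m)\in\R^m_{>0}$, the obstacles are
\begin{equation}
\Ob_i:=\{q\in\R^n|\;b_i(q)\leq r_i\},\quad b_i(q):=d(q,K_i).
\end{equation}
When all the $K_i$ are points, this is a sphere world with radii $r_i$. Otherwise $r_i$ is a safety margin around $K_i$.
\begin{assumption}\label{as:1}
Each obstacle lies in $\mathring{\mathcal W}\setminus\{x_d\}$.
\end{assumption}
\begin{assumption}\label{as:2}
No two obstacles intersect.
\end{assumption}

The \emph{admissible} vectors $r$, those for which both assumptions hold, form an open set $\mathcal R\subset\R^m$. We put
\begin{equation}
\X_r:=\R^n\setminus\bigcup_{i\in\mathbb I}\mathring\Ob_i,\qquad \F:=\mathcal W\cap\X_r .
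\end{equation}
The function $b_i$ is convex, and it is $C^3$ outside $K_i$. There, $\nu_i:=\nabla b_i$ is a unit vector, $H_i:=\nabla^2b_i$ is positive definite on $\nu_i^\bot$, and $b_i(q+a\nu_i(q))=b_i(q)+a$ for $a>-b_i(q)$.

The vehicle has the closed-loop dynamics
\begin{equation}\label{eq:sys}
\dot x=u(x),\qquad x(0)\in\F .
\end{equation}
Let $D(x)$ be the length of a shortest path in the free space $\F$ from $x$ to $x_d$.
\begin{definition}\label{def:opt}
A continuous map $u:\F\to\R^n$ is an \emph{optimal feedback} if \eqref{eq:sys} has exactly one solution $x:[0,\infty)\to\F$ for every $x(0)\in\F$ and, for almost every $x(0)$,
\begin{equation}\label{eq:opt}
\lim_{t\to\infty}x(t)=x_d,\qquad\int_0^\infty\|\dot x(t)\|\,dt=D(x(0)).
\end{equation}
\end{definition}
We seek an optimal feedback for which $x_d$ is also locally exponentially stable.

\section{Shortest Paths and Sets Definition}
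For $x\in\X_r$, let $V(x,r)$ be the minimum of the energy $E(\gamma):=\frac12\int_0^1\|\gamma'\|^2$ over all paths in $\X_r$ from $x$ to $x_d$. The chords that a segment cuts from the obstacles can be replaced by boundary arcs of comparable length. Hence the minimum is finite, is attained by the direct method, and is continuous in $x$. The minimizers are the length-minimizing paths traversed at constant speed, and we call them the \emph{shortest paths} from $x$. Items i) and ii) below are classical; see \cite{ABC} and its references.

\begin{lemma}\label{lem:paths}
Let $r\in\mathcal R$ and let $\gamma$ be a shortest path from $x\in\X_r$.
\begin{itemize}
\item[i)] Each contact set $I_i:=\gamma^{-1}(\Ob_i)$ is empty, a point or a compact interval.
\item[ii)] The velocity $\gamma'$ is Lipschitz and, almost everywhere,
\begin{equation}\label{eq:EL}
\gamma''=-\sum_i\lambda_i\nu_i(\gamma),\quad \lambda_i:=\mathbf 1_{I_i}\,\gamma'^\top H_i(\gamma)\gamma' .
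\end{equation}
If $I_i$ has positive length, then $\lambda_i>0$ on $I_i$.
\item[iii)] If $x\in\F$, then $\gamma$ lies in $\F$, so $V(x,r)=\frac12D(x)^2$.
\item[iv)] Shortest paths from points $x_k\to x$ have a subsequence that converges in $C^1$ to a shortest path from $x$. Their multipliers are uniformly bounded and converge weakly in $L^2$ to those of the limit.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:paths}.
\end{proof}

If the shortest path from $x$ is unique, we denote it by $\gamma_x$ and put $p(x):=\gamma_x'(0)$. When the destination is visible from $x$, one has $p(x)=x_d-x$. The design uses the following sets.
\begin{itemize}
\item The \emph{tame set} $\mathcal T$ consists of the points of $\F$ that have a neighborhood in $\F$ on which shortest paths are unique and, for some $L$ and all $y,z$ in this neighborhood,
\begin{equation}\label{eq:tame}
\begin{aligned}
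\|p(y)-p(z)\|&\leq L\|y-z\|^{1/2},\\
(p(y)-p(z))^\top(y-z)&\leq L\|y-z\|^2 .
\end{aligned}
\end{equation}
That is, $p$ is $\frac12$-H\"older and one-sided Lipschitz there.
\item The \emph{optimal region} is
\begin{equation}
\G:=\{x\in\mathcal T|\;\gamma_x([0,1])\subset\mathcal T\}.
\end{equation}
\item The \emph{stalling set} is $\Z:=\F\setminus\G$.
\end{itemize}

\section{Control Design}
\subsection{Optimal Feedback}
The vehicle will move in the direction $p$, with a gain that fades near $\Z$.
\begin{lemma}\label{lem:gain}
Let $r\in\mathcal R$. The set $\G$ is open in $\F$ and contains a ball around $x_d$. For $x\in\G$, the path $\gamma_x$ lies in $\G$ and
\begin{equation}\label{eq:tail}
p(\gamma_x(s))=(1-s)\gamma_x'(s).
\end{equation}
For every compact $\mathcal K\subset\G$ there is a continuous $\rho:\G\to(0,1]$, equal to $1$ on $\mathcal K$, such that $\rho p$, extended by zero, satisfies both inequalities \eqref{eq:tame} on all of $\F$.
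\end{lemma}
\begin{proof}
See Appendix \ref{ap:gain}.
\end{proof}
Choose $\kappa>0$ and any compact $\mathcal K\subset\G$ that contains a ball around $x_d$. The control law is
\begin{equation}\label{eq:u}
u(x)=\begin{cases}\kappa\rho(x)p(x),&x\in\G,\\0,&x\in\Z.\end{cases}
\end{equation}
On the visible part of $\mathcal K$, this is the nominal control $-\kappa(x-x_d)$ of \cite{CTB}.

\subsection{Smooth Near-Optimal Feedback}\label{sec:smooth}
For the second design, $\F$ may be any \emph{compact connected smooth domain}, meaning a compact connected $n$-dimensional $C^\infty$ submanifold of $\R^n$ with boundary. Every sphere world is one. Riemannian metrics that keep geodesics out of obstacles have been used in planning \cite{Mainprice,Confine}. We need one that also almost preserves length.
\begin{lemma}\label{lem:metric}
Let $\F$ be a compact connected smooth domain, $x_d\in\mathring\F$ and $\varepsilon>0$. There is a smooth $f:\R^n\to[0,\infty)$, zero near $x_d$, with the following property. Every minimizing geodesic of the metric $g$ with length element $e^{f}\|dx\|$, from a point $x\in\F$ to $x_d$, stays in $\F$ and has Euclidean length at most $(1+\varepsilon)D(x)$.
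\end{lemma}
\begin{proof}
See Appendix \ref{ap:metric}.
\end{proof}
The metric is complete because $f\geq0$. Let $\mathcal U$ be the complement of the cut locus of $x_d$, and let $\Z_\varepsilon:=\F\setminus\mathcal U$. For $x\in\mathcal U$, let $p_g(x)$ be the initial velocity of the minimizing geodesic from $x$ to $x_d$, parametrized on $[0,1]$. Take a smooth, locally finite partition of unity $(\chi_j)_{j\geq0}$ on $\mathcal U$ with compact supports and with $\chi_0=1$ near $x_d$. Set
\begin{equation}\label{eq:ue}
u_\varepsilon:=\kappa\Bigl(\chi_0+\sum_{j\geq1}\frac{2^{-j}\chi_j}{1+\|\chi_jp_g\|_{C^j}}\Bigr)p_g
\end{equation}
on $\mathcal U$, and $u_\varepsilon:=0$ elsewhere.

\section{Safety and Stability Analysis}
Safety holds for all admissible radii. To give meaning to solutions that might leave $\F$, we extend \eqref{eq:u} to a neighborhood of $\F$ by composing it with the nearest-point projection onto $\F$.
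\begin{theorem}[Safety]\label{th:safe}
Under Assumptions \ref{as:1} and \ref{as:2}, the control \eqref{eq:u} is $\frac12$-H\"older and one-sided Lipschitz on $\F$. From every $x(0)\in\F$, the system \eqref{eq:sys}, \eqref{eq:u} has a unique solution for all $t\geq0$, and this solution stays in $\F$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:safe}.
\end{proof}

The main task is to show that $\Z$ is small. Consider the open set
\[
\Omega:=\{(x,r)|\;r\in\mathcal R,\ x\in\mathring\X_r\setminus\{x_d\}\},
\]
and call $(x,r)\in\Omega$ \emph{regular} if $V$ has a second-order Taylor expansion there, jointly in $x$ and $r$.
\begin{lemma}\label{lem:unique}
Almost every pair in $\Omega$ is regular. At a regular pair the shortest path $\gamma$ is unique, and
\begin{equation}\label{eq:grad}
\nabla_xV=-\gamma'(0),\qquad \frac{\partial V}{\partial r_i}=\Lambda_i:=\int_0^1\lambda_i .
\end{equation}
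\end{lemma}
\begin{proof}
See Appendix \ref{ap:unique}.
\end{proof}
Thus the gradient of $V$ records both the initial direction and how far the path turns around each obstacle. The next lemma is an infinitesimal version of this uniqueness. Along $\gamma$, define the second variation
\begin{equation}
Q(v,w):=\int_0^1v'^\top w'-\sum_i\int_0^1\lambda_i\,v^\top H_i(\gamma)w .
\end{equation}
The \emph{critical cone} $\mathcal C$ consists of the fields $w\in H_0^1$ such that, for all $i$, $\nu_i(\gamma)^\top w\geq0$ on $I_i$, with equality if $I_i$ has positive length.
\begin{lemma}\label{lem:pos}
At a regular pair, $Q(w,w)>0$ for every nonzero $w\in\mathcal C$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:pos}.
\end{proof}
\begin{lemma}\label{lem:tame}
Let $(x,r)$ be regular, with $x\in\F$. Then no contact set of $\gamma_x$ is a single point, and $x\in\G$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:tame}.
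\end{proof}

We can now state the main result.
\begin{theorem}\label{th:main}
Fix $n\geq2$, $\mathcal W$, $x_d$ and $K_1,\dots,K_m$ as in Section \ref{sec:problem}. There is a null set $\mathcal E\subset\mathcal R$ such that, for every $r\in\mathcal R\setminus\mathcal E$, the control \eqref{eq:u} is an optimal feedback. More precisely:
\begin{itemize}
\item[i)] The set of equilibria is $\{x_d\}\cup\Z$, and $\Z$ is closed and null.
\item[ii)] From every $x(0)\in\F\setminus\Z$, the trajectory converges to $x_d$ along the unique globally shortest collision-free path.
\item[iii)] The point $x_d$ is locally exponentially stable. If $\gamma_{x(0)}$ lies in $\mathcal K$, then $D(x(t))=e^{-\kappa t}D(x(0))$.
\item[iv)] Every point of $\Z$ is unstable, and every trajectory starting outside $\Z$ stays at a positive distance from $\Z$.
\item[v)] For sphere worlds, $\mathcal E$ can be taken closed in $\mathcal R$ and equal to a finite union of $C^1$ submanifolds of dimension at most $m-1$. Moreover, $\Z$ is a finite union of $C^1$ submanifolds of dimension at most $n-1$.
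\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}
Apart from Assumptions \ref{as:1} and \ref{as:2}, Theorem \ref{th:main} asks nothing of the positions of the obstacles. They may be aligned, symmetric or hidden behind one another. An exceptional world can be made non-exceptional by an arbitrarily small enlargement of its obstacles. Alternatively, one can keep the world unchanged and give up an arbitrarily small fraction of the length.

\begin{theorem}\label{th:smooth}
Let $\F$ be any compact connected smooth domain, in particular any sphere world, and let $x_d\in\mathring\F$ and $\varepsilon>0$. The control \eqref{eq:ue} is $C^\infty$, makes $\F$ forward invariant and makes $x_d$ locally exponentially stable. Items i) and iv) of Theorem \ref{th:main} hold with $\Z_\varepsilon$ in place of $\Z$. From every $x(0)\in\F\setminus\Z_\varepsilon$, the trajectory converges to $x_d$ and has length at most $(1+\varepsilon)D(x(0))$.
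\end{theorem}
\begin{proof}
See Appendix \ref{ap:smooth}.
\end{proof}

\section{Limits of Exact Optimality}
Theorem \ref{th:main} gives less regularity and covers fewer worlds than Theorem \ref{th:smooth}. Exact optimality forces both losses.
\begin{theorem}\label{th:limits}
The following statements hold.
\begin{itemize}
\item[i)] In any world of Section \ref{sec:problem}, no optimal feedback is H\"older continuous with an exponent $\alpha>\frac12$. In particular, none is Lipschitz.
\item[ii)] There is a sphere world with $n=m=2$, satisfying Assumptions \ref{as:1} and \ref{as:2}, that has no optimal feedback.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:limits}.
\end{proof}
Item i) is the feedback counterpart of the sharp semiconcavity exponent in \cite{ABC}. Item ii) uses the known branching of shortest paths at a boundary \cite{ABB,ACS}. In the example, the shortest paths from an open set merge on the first disc and then split to pass the second disc in two equally short ways.

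\section{Conclusion}
In any dimension $n\geq2$ and for almost all radii, continuous feedback can navigate a sphere world along globally shortest paths from almost all initial positions. Smooth feedback comes within any factor $1+\varepsilon$ in every sphere world. These are existence results for known environments. Evaluating the direction of either control requires solving a shortest-path problem, the gains come from partitions of unity, and we make no claim about computational cost. We also leave open whether exceptional sphere worlds exist when $n\geq3$.

\section*{APPENDIX}
\subsection{Proof of Lemma \ref{lem:paths}}\label{ap:paths}
i) Suppose that $\gamma$ touches $\Ob_i$ at $s_1<s_2$ and is outside $\Ob_i$ in between. Let $P$ be the nearest-point projection onto $\Ob_i$. On $[s_1,s_2]$, the path $P\gamma$ has the same endpoints as $\gamma$ and lies in $\partial\Ob_i\subset\X_r$. Since $P$ is firmly nonexpansive,
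\[
\|(P\gamma)'\|^2+\|(\gamma-P\gamma)'\|^2\leq\|\gamma'\|^2
\]
almost everywhere. As $\gamma-P\gamma$ is not constant, this replacement lowers the energy, a contradiction.

ii) Off the contact sets, $\gamma$ is affine. On a contact interval it is a geodesic of $\partial\Ob_i$, whose equation is \eqref{eq:EL}. There $\gamma'$ is tangent and nonzero, so $\lambda_i>0$. It remains to exclude a corner at an endpoint $s\in(0,1)$ of some $I_i$.

Let $v_\pm$ be the one-sided velocities and $\nu=\nu_i(\gamma(s))$, so that $\nu^\top v_-\leq0\leq\nu^\top v_+$. Take $y$ with $\nu^\top y>0$ and a narrow tent function $\phi\geq0$ centered at $s$. By convexity of $b_i$, the path $\gamma+\epsilon\phi y$ lies in $\X_r$ for small $\epsilon>0$. Hence $\int\phi'\gamma'^\top y\geq0$, and shrinking the tent gives $(v_--v_+)^\top y\geq0$. Since this holds for all such $y$, we have $v_--v_+=c\nu$ with $c\geq0$. But $c=\nu^\top v_--\nu^\top v_+\leq0$, so $v_-=v_+$.

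iii) The path consists of curves on the obstacles and of segments with endpoints in $\{x,x_d\}\cup\bigcup_i\partial\Ob_i$. All of them lie in the convex set $\mathcal W$.

iv) By \eqref{eq:EL}, the second derivatives and the multipliers of the paths $\gamma_k$ are uniformly bounded. A subsequence converges in $C^1$, with second derivatives converging weakly in $L^2$. The limit is shortest because $V(\cdot,r)$ is continuous. Let $\chi$ be a cutoff equal to $1$ on $\partial\Ob_i$ and to $0$ on the other obstacles. Then $\lambda_i^k=-\chi(\gamma_k)\nu_i(\gamma_k)^\top\gamma_k''$, which gives the weak convergence.

We record a consequence of \eqref{eq:EL}. For $v\in H^1$ with $v(1)=0$,
\begin{equation}\label{eq:first}
\int\gamma'^\top v'=-\gamma'(0)^\top v(0)+\sum_i\int\lambda_i\,\nu_i(\gamma)^\top v .
\end{equation}

\subsection{Proof of Lemma \ref{lem:gain}}\label{ap:gain}
The set $\mathcal T$ is open in $\F$. By Lemma \ref{lem:paths}, the path $\gamma_x$ lies in $\F$ and depends continuously on $x\in\mathcal T$. Hence $\G$ is open in $\F$. Near $x_d$, shortest paths are segments and $p(x)=x_d-x$, so $\G$ contains a ball around $x_d$. A tail of a shortest path is shortest, which gives $\gamma_x([0,1])\subset\G$ and \eqref{eq:tail}.

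Write $\G=\F\cap\tilde\G$ with $\tilde\G$ open in $\R^n$. Take a smooth, locally finite partition of unity $(\chi_j)_{j\geq0}$ on $\tilde\G$ with compact supports and with $\chi_0=1$ on $\mathcal K$. The field $\chi_jp$, extended by zero, is bounded on $\F$. Its increment between $z$ and $y$ in $\G$ is
\[
\chi_j(y)(p(y)-p(z))+(\chi_j(y)-\chi_j(z))p(z),
\]
so it satisfies \eqref{eq:tame} near every point of $\F$. By compactness, it satisfies \eqref{eq:tame} on $\F$ with some constant $L_j$. Put
\[
\rho:=\chi_0+\sum_{j\geq1}2^{-j}(1+L_j)^{-1}\chi_j .
\]
Then $\rho p$ satisfies \eqref{eq:tame} with constant $L_0+1$.

\subsection{Proof of Lemma \ref{lem:metric}}\label{ap:metric}
Let $b$ be the signed distance to $\partial\F$, positive inside $\F$. Choose $\delta>0$ such that $b$ is smooth on $\{|b|<3\delta\}$ and $b(x_d)>\delta$. Choose $A$ with
\[
A>\max_{|b|\leq\delta}\|\nabla^2b\|,\qquad \int_0^\delta e^{Aa}\,da>(1+\varepsilon)\max_\F D .
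\]
Take a smooth nonincreasing $\psi:\R\to[0,\infty)$ that vanishes on $[\delta,\infty)$, is constant on $(-\infty,-2\delta]$, and satisfies $\psi(0)\leq\ln(1+\varepsilon)$ and $\psi'\leq-A$ on $[-\delta,0]$. Put $f:=\psi\circ b$.

Let $\gamma$ be a minimizing $g$-geodesic from $x\in\F$ to $x_d$. Since $e^f\leq1+\varepsilon$ on $\F$, its $g$-length is at most $(1+\varepsilon)D(x)$. Its Euclidean length is no larger, as $f\geq0$. A path from $\F$ to $\{b=-\delta\}$ has $g$-length at least $\int_0^\delta e^{Aa}da$, because $b$ is $1$-Lipschitz. Therefore $b(\gamma)>-\delta$.

Suppose that $b(\gamma)$ has a negative minimum. It is attained at an interior parameter, where $\nabla b^\top\gamma'=0$. The geodesic equation $\gamma''=-2(\nabla f^\top\gamma')\gamma'+\|\gamma'\|^2\nabla f$ gives there
\[
(b\circ\gamma)''=\gamma'^\top\nabla^2b\,\gamma'+\psi'(b)\|\gamma'\|^2<0,
\]
which is impossible at a minimum. Hence $\gamma$ stays in $\F$.

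\subsection{Proof of Theorem \ref{th:safe}}\label{ap:safe}
The regularity of $u$ follows from Lemma \ref{lem:gain}. Points of $\Z$ give constant solutions. For $x_0\in\G$, let $\sigma$ solve
\begin{equation}\label{eq:sigma}
\dot\sigma=\kappa\rho(\gamma_{x_0}(\sigma))(1-\sigma),\qquad\sigma(0)=0 .
\end{equation}
On the compact path $\gamma_{x_0}$, the gain $\rho$ lies between a positive constant and $1$. So $\sigma$ exists for all $t\geq0$ and increases to $1$. By \eqref{eq:tail}, $x(t)=\gamma_{x_0}(\sigma(t))$ is a solution in $\F$. The one-sided Lipschitz bound and Gronwall's inequality show that solutions in $\F$ are unique.

Let $N$ be the inward normal of $\partial\F$ and $\Pi$ the nearest-point projection onto $\F$. Since a solution in $\F$ starts at every boundary point, $N^\top u\geq0$ on $\partial\F$. While a solution of the extended system is outside $\F$,
\[
\tfrac{d}{dt}d(x,\F)=-N(\Pi x)^\top u(\Pi x)\leq0 .
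\]
Hence no solution leaves $\F$.

\subsection{Proof of Lemma \ref{lem:unique}}\label{ap:unique}
Fix $(\bar x,\bar r)\in\Omega$. Choose $0<\delta<\frac12\min_i\bar r_i$ such that the sets $\{b_i\leq\bar r_i+2\delta\}$, $\B(\bar x,2\delta)$ and $\{x_d\}$ are pairwise disjoint. Take smooth cutoffs with values in $[0,1]$ as follows: $\chi_0$ is supported in $\B(\bar x,2\delta)$ and equals $1$ on $\B(\bar x,\delta)$, while $\chi_i$ is supported in $\{|b_i-\bar r_i|\leq2\delta\}$ and equals $1$ on $\{|b_i-\bar r_i|\leq\delta\}$. For $(x,r)$ and $(x+h,r+a)$ within $\delta/4$ of $(\bar x,\bar r)$, put
\[
\Phi(q):=q+\chi_0(q)h+\sum_ia_i\chi_i(q)\nu_i(q).
\]
This map sends $x$ to $x+h$ and fixes $x_d$. It also sends $\X_r$ into $\X_{r+a}$. Indeed, if $q\in\X_r$ and $b_i(q)\leq\bar r_i+\delta$, then $b_i(\Phi(q))=b_i(q)+a_i$. Otherwise $b_i(\Phi(q))\geq\bar r_i+\delta/2$.

Applying $\Phi$ to a shortest path for $(\bar x,\bar r)$ shows that $V$ is locally bounded. Applying it to any shortest path $\gamma$ for $(x,r)$, and using \eqref{eq:first}, gives
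\begin{multline}\label{eq:semi}
V(x+h,r+a)\leq V(x,r)-\gamma'(0)^\top h+\sum_i\Lambda_ia_i\\+C(\|h\|^2+\|a\|^2),
\end{multline}
with $C$ uniform in the neighborhood. Thus $V-C\|\cdot\|^2$ has an affine upper support at every point of a ball, and is concave there. By (F1), almost every pair is regular. At a regular pair, \eqref{eq:semi} implies \eqref{eq:grad} for \emph{every} shortest path.

Suppose now that $\gamma$ and $\eta$ are distinct shortest paths at a regular pair. Let $[0,s^*]$, with $s^*<1$, be the largest initial interval on which they agree. Their velocities at $s^*$ agree, by \eqref{eq:grad} if $s^*=0$ and by continuity otherwise. Just after $s^*$, each path is either affine or a geodesic of the surface $\partial\Ob_i$ containing $\gamma(s^*)$. If they were of the same type, they would agree beyond $s^*$, since the geodesic equation has $C^1$ coefficients. So one path leaves $\Ob_i$ at $s^*$, never to return, while the other stays on it. Their multipliers $\lambda_i$ agree on $[0,s^*]$. After $s^*$, one vanishes and the other has positive integral. Hence the two values of $\Lambda_i$ differ, contradicting \eqref{eq:grad}.

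\subsection{Proof of Lemma \ref{lem:pos}}\label{ap:pos}
In this proof, $\nu_i$ and $H_i$ are evaluated along $\gamma$. The contact sets are disjoint and lie in $(0,1)$. Let $\mathcal Y$ be the linear space of fields $v\in H^1$ such that $v(1)=0$ and $\nu_i^\top v$ is constant on each $I_i$. Assume that $w\in\mathcal C$ and $Q(w,w)\leq0$. We show that $w=0$.

\emph{Step 1: $Q(v,w)=0$ for all $v\in\mathcal Y$.} Put $h:=v(0)$, and let $a_i$ be the value of $\nu_i^\top v$ on $I_i$, with $a_i:=0$ if $I_i$ is empty. For $k\geq0$, let $\hat v:=v+kw$. On $I_i$, the function $\nu_i^\top\hat v$ equals a constant $\hat a_i\geq a_i$, and $\Lambda_i\hat a_i=\Lambda_ia_i$. We claim that
\begin{equation}\label{eq:lower}
Q(\hat v,\hat v)\geq-C(\|h\|^2+\|a\|^2),
\end{equation}
where $C$ is the norm of the Hessian in the expansion of $V$ at $(x,r)$.

We may assume that $\nu_i^\top\hat v=\hat a_i$ on a neighborhood of each nonempty $I_i$. To see this, let $\ell:=\nu_i^\top\hat v-\hat a_i$. Let $\phi_\delta$ equal $1$ on the $\delta$-neighborhood of $I_i$, vanish outside its $2\delta$-neighborhood $J_\delta$, and satisfy $|\phi_\delta'|\leq2/\delta$. Since $\ell=0$ on $I_i$, we have $\ell^2\leq2\delta\int_{J_\delta\setminus I_i}\ell'^2$ on $J_\delta$. Hence $\phi_\delta\ell\to0$ in $H^1$ as $\delta\to0$. Subtracting $\phi_\delta\ell\nu_i$ from $\hat v$ gives the required property without changing $h$ or the constants $\hat a_j$, and $Q$ is continuous on $H^1$.

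Choose cutoffs $\phi_i$ with disjoint supports in $(0,1)$ and with $\phi_i=1$ near $I_i$. For $\theta>0$, let
\begin{align*}
\omega&:=\sum_i\phi_i\bigl(\theta-\tfrac12\hat v^\top H_i\hat v\bigr)\nu_i\in H^1_0,\\
\eta_\epsilon&:=\gamma+\epsilon\hat v+\epsilon^2\omega .
\end{align*}
On a fixed neighborhood of $I_i$, Taylor's formula gives
\[
b_i(\eta_\epsilon)=b_i(\gamma)+\epsilon\hat a_i+\theta\epsilon^2+O(\epsilon^3)\geq r_i+\epsilon a_i
\]
for small $\epsilon>0$. Outside this neighborhood, $b_i(\gamma)-r_i$ has a positive lower bound. So $\eta_\epsilon$ joins $x+\epsilon h$ to $x_d$ in $\X_{r+\epsilon a}$, and \eqref{eq:first} yields
\begin{multline*}
V(x+\epsilon h,r+\epsilon a)\leq E(\eta_\epsilon)\\
=V(x,r)+\epsilon\Bigl(-\gamma'(0)^\top h+\sum_i\Lambda_ia_i\Bigr)\\
+\epsilon^2\Bigl(\tfrac12Q(\hat v,\hat v)+\theta\sum_i\Lambda_i\Bigr)+O(\epsilon^3).
\end{multline*}
Compare this with the second-order expansion of $V$. The first-order terms agree by \eqref{eq:grad}. Letting $\epsilon\to0$ and then $\theta\to0$ proves \eqref{eq:lower}.

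The right side of \eqref{eq:lower} does not depend on $k$, and its left side is at most $Q(v,v)+2kQ(v,w)$. Letting $k\to\infty$ gives $Q(v,w)\geq0$. Replacing $v$ by $-v$ gives equality.

\emph{Step 2: $w=0$.} Testing with fields supported off the contact sets shows that $w$ is affine on each component of $[0,1]\setminus\bigcup_iI_i$. For $v$ supported in the first component, $Q(v,w)=-v(0)^\top w'(0)$, and $v(0)$ is arbitrary. Hence $w$ vanishes on that component.

Let $[0,s^*]$ be the largest initial interval on which $w=0$, and suppose that $s^*<1$. By the preceding paragraph, $s^*$ lies in some $I_i=[s_-,s_+]$, where possibly $s_-=s_+$. Choose $\delta>0$ such that $[s_--\delta,s_++\delta]$ lies in $(0,1)$ and meets no other contact set.

Suppose first that $s^*<s_+$. Then $\nu_i^\top w=0$ on $J:=(s_--\delta,s_+)$. Let the columns of $T(s)$ be an orthonormal basis of $\nu_i^\bot$, transported by $T'=-\nu_i\nu_i'^\top T$. Then $T^\top T'=0$, and $w=T\xi$ on $J$ for some $\R^{n-1}$-valued $\xi$ of class $H^1$. For smooth $\varphi$ compactly supported in $J$, the field $T\varphi$ belongs to $\mathcal Y$, so
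\[
0=Q(T\varphi,w)=\int_J\bigl(\varphi'^\top\xi'+\varphi^\top M\xi\bigr),
\]
where $M:=T'^\top T'-\lambda_iT^\top H_iT$ is bounded. Thus $\xi''=M\xi$ on $J$. Since $\xi=0$ on $(s_--\delta,s_-]$, it vanishes on $J$, contradicting the choice of $s^*$.

Suppose next that $s^*=s_+$. Then $w(s)=(s-s_+)y$ on $[s_+,s_++\delta]$ for some $y\in\R^n$. Take a cutoff $\phi$ supported in $(s_--\delta,s_++\delta)$ and equal to $1$ on $I_i$, and put
\[
v:=\phi\bigl(\pi^\bot(\nu_i)y+c\,\nu_i\bigr),\qquad c:=\nu_i(\gamma(s_+))^\top y .
\]
Then $v\in\mathcal Y$ and $v(s_+)=y$, so
\[
0=Q(v,w)=\int_{s_+}^{s_++\delta}v'^\top y=-\|y\|^2 .
\]
Again $w$ vanishes beyond $s^*$. This contradiction proves that $w=0$.

\subsection{Proof of Lemma \ref{lem:tame}}\label{ap:tame}
Write $\gamma=\gamma_x$ and fix $\tau\in[0,1)$. Here we parametrize paths on $[\tau,1]$ and take energies and norms over that interval. Equations \eqref{eq:EL} and \eqref{eq:first} keep their form. Let $\zeta$ be a shortest path with multipliers $\lambda_i^\zeta$, let $\eta$ be any path in $\X_r$ ending at $x_d$, and put $\Delta:=\eta-\zeta$. Since $\Delta(1)=0$, we have $\|\Delta\|_\infty\leq\|\Delta'\|_2$. Define
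\[
R(\zeta,\eta):=E(\eta)-E(\zeta)+\zeta'(\tau)^\top\Delta(\tau).
\]
By \eqref{eq:first}, $R=\frac12\|\Delta'\|_2^2+\sum_i\int\lambda_i^\zeta\nu_i(\zeta)^\top\Delta$. Suppose that both paths are uniformly close to $\gamma$. Wherever $\zeta$ touches $\Ob_i$,
\begin{equation}\label{eq:taylor}
\nu_i(\zeta)^\top\Delta=g_i-\tfrac12\Delta^\top H_i(\zeta)\Delta+O(\|\Delta\|^3),
\end{equation}
with $g_i:=b_i(\eta)-r_i\geq0$. Consequently,
\begin{multline}\label{eq:R}
R(\zeta,\eta)=\tfrac12\|\Delta'\|_2^2-\tfrac12\sum_i\int\lambda_i^\zeta\Delta^\top H_i(\zeta)\Delta\\
+\sum_i\int\lambda_i^\zeta g_i+O(\|\Delta\|_\infty^3).
\end{multline}

\emph{Step 1: a limiting field.} Consider pairs $(\zeta_k,\eta_k)$ as above, both converging uniformly to $\gamma$ on $[\tau,1]$, such that $\epsilon_k:=\|\Delta_k'\|_2>0$ and
\begin{equation}\label{eq:bad}
\frac{\|\Delta_k(\tau)\|}{\epsilon_k}\to0,\qquad\limsup_k\frac{R(\zeta_k,\eta_k)}{\epsilon_k^2}\leq0 .
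\end{equation}
Along a subsequence, $w_k:=\Delta_k/\epsilon_k$ converges weakly in $H^1$ and uniformly to a field $w$ with $w(\tau)=w(1)=0$ and $\|w'\|_2\leq1$. Extend $w$ by zero to $[0,1]$. We claim that
\begin{equation}\label{eq:limit}
w\neq0,\quad Q(w,w)\leq0,\quad\lambda_i\nu_i(\gamma)^\top w=0\ \text{a.e.}
\end{equation}
for all $i$. Divide \eqref{eq:R} by $\epsilon_k^2$, drop the nonnegative terms containing $g_i$, and use Lemma \ref{lem:paths} iv). This gives
\[
1\leq\sum_i\int\lambda_iw^\top H_i(\gamma)w ,
\]
which proves the first two claims. Since $\|\Delta_k\|_\infty\to0$ and $w\neq0$, we also have $\epsilon_k\to0$. Next, \eqref{eq:R} and \eqref{eq:bad} give $\int\lambda_i^{\zeta_k}g_i^k=O(\epsilon_k^2)$. By \eqref{eq:taylor}, the functions $\lambda_i^{\zeta_k}\nu_i(\zeta_k)^\top w_k$ then tend to zero in $L^1$. Their weak limit is $\lambda_i\nu_i(\gamma)^\top w$, which proves the last claim.

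\emph{Step 2: no grazing.} Suppose that $I_j=\{s_0\}$, and let $e_j$ be the $j$th basis vector of $\R^m$. Then $\partial V/\partial r_j=\Lambda_j=0$. The second-order expansion and the monotonicity of $V$ in $r_j$ give, as $\delta\downarrow0$,
\begin{align*}
V(x,r+\delta e_j)&=V(x,r-\delta e_j)+o(\delta^2)\\
&\leq V(x,r)+o(\delta^2).
\end{align*}
Take $\tau=0$, $\zeta_k=\gamma$ and $\delta_k\downarrow0$. Let $\eta_k$ be a shortest path from $x$ in $\X_{r+\delta_ke_j}\subset\X_r$. These paths are bounded in $H^1$, and each of their uniform limits is a minimizer in $\X_r$. By uniqueness, $\eta_k\to\gamma$ uniformly. Moreover, $\Delta_k(0)=0$, $\epsilon_k\geq\|\Delta_k(s_0)\|\geq\delta_k$ and $R(\gamma,\eta_k)\leq o(\delta_k^2)$. So \eqref{eq:bad} holds, and Step 1 gives a field $w$ satisfying \eqref{eq:limit}. Since $\zeta_k=\gamma$, equation \eqref{eq:taylor} also gives $\nu_i(\gamma)^\top w\geq0$ on every $I_i$. Thus $w\in\mathcal C$, contradicting Lemma \ref{lem:pos}.

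Every nonempty contact set therefore has positive length. It follows that any $w\in H^1_0$ satisfying \eqref{eq:limit} belongs to $\mathcal C$. By Lemma \ref{lem:pos}, no sequence as in Step 1 exists, for any $\tau$.

\emph{Step 3: a uniform estimate.} The only shortest path from $\gamma(\tau)$ is the tail of $\gamma$, since another one would give a second shortest path from $x$. By Lemma \ref{lem:paths} iv), shortest paths starting near $\gamma(\tau)$ are uniformly close to this tail. We claim that there is an integer $k$ such that all shortest paths $\zeta,\eta$ starting within $1/k$ of $\gamma(\tau)$ satisfy
\begin{equation}\label{eq:coer}
R(\zeta,\eta)\geq\tfrac1k\|\Delta'\|_2^2-k\|\Delta(\tau)\|^2 .
\end{equation}
Otherwise, choose a violating pair $(\zeta_k,\eta_k)$ for each $k$. Then $\epsilon_k>0$ and $R(\zeta_k,\eta_k)<\epsilon_k^2/k$. By \eqref{eq:R}, $R(\zeta_k,\eta_k)\geq-C\epsilon_k^2$ for large $k$, so $\|\Delta_k(\tau)\|^2\leq(C+1)\epsilon_k^2/k$. This is \eqref{eq:bad}, which Step 2 excludes.

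Adding \eqref{eq:coer} to the same inequality with $\zeta$ and $\eta$ exchanged, we obtain
\begin{equation}\label{eq:mono}
\Delta'(\tau)^\top\Delta(\tau)+\tfrac2k\|\Delta'\|_2^2\leq2k\|\Delta(\tau)\|^2 .
\end{equation}

\emph{Step 4: tameness.} If $\Delta(\tau)=0$, then \eqref{eq:mono} forces $\Delta=0$. So shortest paths are unique near $\gamma(\tau)$. If $\eta$ and $\zeta$ start at $y$ and $z$, then $\Delta(\tau)=y-z$ and $(1-\tau)\Delta'(\tau)=p(y)-p(z)$. Hence \eqref{eq:mono} gives the second inequality in \eqref{eq:tame}.

For the first, put $\mu:=\|\Delta'(\tau)\|$ and $e:=\|y-z\|$. By \eqref{eq:EL}, there is a constant $M_0$, independent of the pair, such that $\Delta'$ is $M_0$-Lipschitz and $\mu\leq M_0(1-\tau)$. Then $\|\Delta'\|\geq\mu/2$ on an interval of length $\mu/(2M_0)$, so $\|\Delta'\|_2^2\geq\mu^3/(8M_0)$. With \eqref{eq:mono}, this gives $\mu^3\leq C(\mu e+e^2)$. Thus either $\mu\leq e$ or $\mu^2\leq2Ce$, and in both cases $\mu\leq C'e^{1/2}$.

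Hence $\gamma(\tau)\in\mathcal T$ for all $\tau<1$. Since also $x_d\in\mathcal T$, we conclude that $x\in\G$.

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}
Let $\mathcal E$ be the set of $r\in\mathcal R$ for which $\Z$ is not null. By Lemma \ref{lem:unique} and Fubini's theorem, for almost every $r$ the pair $(x,r)$ is regular for almost every $x\in\F$. By Lemma \ref{lem:tame}, all such $x$ lie in $\G$. Thus $\mathcal E$ is null. The set $\Z$ is closed by Lemma \ref{lem:gain}, and $\|u\|=\kappa\rho D$ on $\G$. This proves i).

The solution $x(t)=\gamma_{x(0)}(\sigma(t))$ found in Appendix \ref{ap:safe} gives ii). Together with Theorem \ref{th:safe}, this shows that $u$ is an optimal feedback. Since $D(x(t))=(1-\sigma(t))D(x(0))$, equation \eqref{eq:sigma} gives the rate in iii). Local exponential stability holds because $u(x)=-\kappa(x-x_d)$ near $x_d$.

For iv), each path $\gamma_x$ with $x\in\G$ is compact and disjoint from the closed set $\Z$. Also, $\G$ is dense in $\F$, so every point of $\Z$ is a limit of initial positions that are driven to $x_d\notin\Z$.

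For v), Lemma \ref{lem:paths} shows that a shortest path in a sphere world is a chain of at most $m+1$ segments and $m$ great-circle arcs, each of angle at most $\pi$. Such a chain is specified by boundedly many real parameters. Its image, length and initial direction, and the condition that it lie in $\X_r$, are definable in these parameters and $r$. A shortest path is a chain of least length in $\X_r$, and it is determined by its image. Hence uniqueness of the shortest path, the map $p$, and membership in $\mathcal T$, $\G$ and $\Z$ are definable in $(x,r)$.

By (F2), $\mathcal E$ is the set of $r$ for which $\Z$ has nonempty interior, so $\mathcal E$ is definable. Being null, it has dimension at most $m-1$, and so does its closure in $\mathcal R$. We replace $\mathcal E$ by this closure. For the remaining $r$, the definable null set $\Z$ has dimension at most $n-1$.

\subsection{Proof of Theorem \ref{th:smooth}}\label{ap:smooth}
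By (F3), each $\chi_jp_g$ extends by zero to a smooth field on $\R^n$. The series \eqref{eq:ue} converges in every $C^k$ norm, so $u_\varepsilon$ is smooth and solutions are unique. Its zeros in $\F$ are $x_d$ and the points of $\Z_\varepsilon$, which is closed and null. Near $x_d$ the metric is Euclidean, and $u_\varepsilon(x)=-\kappa(x-x_d)$.

The minimizing geodesic from $x\in\F\setminus\Z_\varepsilon$ stays in $\mathcal U$ and satisfies \eqref{eq:tail} with $p_g$ in place of $p$. As in \eqref{eq:sigma}, the solution from $x$ traverses this geodesic and converges to $x_d$. Lemma \ref{lem:metric} then gives forward invariance and the length bound. Item iv) follows as in Appendix \ref{ap:main}.

\subsection{Proof of Theorem \ref{th:limits}}\label{ap:limits}
Let $u$ be an optimal feedback, and call an initial position \emph{good} if \eqref{eq:opt} holds. Good points are dense in $\F$. The trajectory from a good point traces a shortest path. By uniqueness of solutions, $u$ does not vanish on this path before $x_d$.

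We first show that every nonconstant shortest path $\gamma$ in $\F$ satisfies
\begin{equation}\label{eq:align}
u(\gamma(s))\in[0,\infty)\,\gamma'(s),\qquad0\leq s<1 .
\end{equation}
Let $0<s<1$. Every shortest path from $\gamma(s)$ starts in the direction of $\gamma'(s)$, because appending it to $\gamma|_{[0,s]}$ gives a shortest path, which has no corner. At a good point, $u$ is a nonnegative multiple of the initial velocity of some shortest path. Letting good points tend to $\gamma(s)$ and using Lemma \ref{lem:paths} iv) gives \eqref{eq:align}. The case $s=0$ follows by continuity.

\emph{Proof of i).} The points of $\mathring\F$ whose segment to $x_d$ meets the interior of an obstacle form a nonempty open set. Take a good point in it. Its path is not straight, so it reaches some $q\in\partial\Ob_i$ along a segment whose unit direction $v$ is tangent at $q$. Moreover, $u(q)\neq0$.

For small $\delta>0$, let $q_\delta:=q-\delta v$, and let $\bar q_\delta$ be its projection onto $\Ob_i$. Then $\|q_\delta-\bar q_\delta\|=O(\delta^2)$. The common normal $\nu:=\nu_i(q_\delta)=\nu_i(\bar q_\delta)$ satisfies
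\[
\nu^\top v=-\delta\,v^\top H_i(q)v+o(\delta).
\]
By \eqref{eq:align}, $\nu^\top u(q_\delta)\leq-c\delta$ for some $c>0$. Safety requires $\nu^\top u(\bar q_\delta)\geq0$. Hence $\|u(q_\delta)-u(\bar q_\delta)\|\geq c\delta$, which excludes every exponent $\alpha>\frac12$.

\emph{Proof of ii).} We begin by showing that a good point has only one shortest path. Let $\gamma$ be the path traced from it. Suppose that another shortest path $\eta$ agrees with $\gamma$ on a largest initial interval $[0,s^*]$, with $s^*<1$. Since $u\neq0$ near $\gamma(s^*)$, relation \eqref{eq:align} shows that both paths, just after $s^*$, are reparametrized solutions of \eqref{eq:sys} from $\gamma(s^*)$. Solutions are unique and the two paths have the same speed, so they agree beyond $s^*$, a contradiction.

It therefore suffices to find a world in which every point of a nonempty open set has two shortest paths. Take $\mathcal W=\B(0,10)\subset\R^2$, $x_d=(4,0)$ and
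\[
\Ob_1=\B((0,-1),1),\qquad\Ob_2=\B((2,h),\epsilon),
\]
with $\epsilon>0$ small and $|h|\leq2\epsilon$. Let $x_0:=(-2,-1)$. Without $\Ob_2$, the shortest path $\gamma_0$ from $x_0$ is unique. It runs along a tangent to $\Ob_1$, follows $\partial\Ob_1$ from polar angle $2\pi/3$ to polar angle $\pi/2$, and then runs from $(0,0)$ to $x_d$. Let $y$ be the midpoint of its arc.

\emph{Claim 1.} There are $\epsilon>0$ and a neighborhood $U$ of $x_0$ such that, for all $|h|\leq2\epsilon$, every shortest path from $U$ passes through $y$.

Consider any sequences $\epsilon_k\to0$, $|h_k|\leq2\epsilon_k$ and $x_k\to x_0$, with corresponding shortest paths $\gamma_k$. A detour around $\Ob_2$ costs at most $\pi\epsilon_k$. So every uniform limit of the $\gamma_k$ is shortest in the one-disc world, and $\gamma_k\to\gamma_0$ uniformly. Fix two parameter intervals within the arc of $\gamma_0$, one strictly before $y$ and one strictly after it. For large $k$, the path $\gamma_k$ is affine on neither interval and is far from $\Ob_2$ on both. Hence it touches $\Ob_1$ in both. By Lemma \ref{lem:paths} i), it follows $\partial\Ob_1$ in between. Being close to $\gamma_0$, it passes through $y$. This proves the claim, and we fix such an $\epsilon$.

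\emph{Claim 2.} For some $h\in[-2\epsilon,2\epsilon]$, the point $y$ has two shortest paths.

Suppose that it has exactly one, $\eta_h$, for each $h$. The minimal energy is continuous in $h$, because a small translation of $\Ob_2$ is realized by a diffeomorphism that is $C^1$-close to the identity and supported near $\Ob_2$. By compactness and uniqueness, $\eta_h$ depends continuously on $h$ in the uniform norm. Close $\eta_h$ into a loop with a fixed curve from $x_d$ to $y$ that avoids the segment $S:=\{2\}\times[-2\epsilon,2\epsilon]$. The winding number of this loop around $(2,h)$ is then independent of $h$.

For both $h=2\epsilon$ and $h=-2\epsilon$, however, $\eta_h$ is the tail of $\gamma_0$. The resulting loop crosses $S$ exactly once, transversally. Its winding numbers around the two endpoints of $S$ thus differ by one, a contradiction.

For the value of $h$ given by Claim 2, every point of $U$ has two shortest paths. No point of $U$ can then be good, so this world has no optimal feedback.

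\end{document}
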